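\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
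\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\renewcommand{\paragraph}[1]{\subsection*{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Private synthetic data near an unknown subspace]{Differentially Private Synthetic Data near an Unknown Subspace: the Optimal Dependence on the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\e$-differentially private synthetic data for $n$ points in $([0,1]^d,\ell^\infty)$ that lie on or near an unknown $k$-dimensional affine subspace. For data on the subspace and $k\ge2$, we show that the optimal error in the 1-Wasserstein distance is $\min\{1,\,kd/(\e n)+(\e n)^{-1/k}\}$ up to absolute constants, and we attain it in polynomial time. The ambient dimension thus enters only additively, whereas earlier bounds multiply $(\e n)^{-1/k}$ by a power of $d$. For arbitrary data our bound improves all three terms in a theorem of He, Strohmer, Vershynin and Zhu. The key step is a private selection of a few coordinates that predict all the others. We also determine the minimax rate for data at any given average distance from a subspace, and we treat $k=1$ without spectral assumptions.
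\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A private synthetic dataset is released once and can then be analyzed any number of times at no further cost in privacy. The guarantee it carries is the following.

\begin{definition}[Differential privacy \cite{DR}]\label{def:DP}
Two datasets of size $n$ are neighbors if they differ in one record. A randomized algorithm $\cM$ is $\e$-differentially private ($\e$-DP) if $\PP\{\cM(\bX)\in A\}\le e^{\e}\,\PP\{\cM(\bX')\in A\}$ for all neighbors $\bX,\bX'$ and all measurable sets $A$.
\end{definition}

We measure accuracy in the 1-Wasserstein distance $W_1$, which controls every Lipschitz statistic at once. On $[0,1]^d$ with the $\ell^\infty$ metric and $d\geq 2$, the best worst-case error has order $(\e n)^{-1/d}$ \cite{BSV,HVZ}. In high dimension one must therefore use some structure of the data, and the most basic structure is closeness to an affine subspace of dimension $k\ll d$. The subspace depends on the data, so it has to be protected too.

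He, Strohmer, Vershynin and Zhu \cite[Theorem 1.2]{HSVZ} approached this problem by private principal component analysis (PCA). For $2\le k\le d$ (their $d'$ is our $k$), they gave a polynomial-time $\e$-DP algorithm whose output $\bY$ satisfies
\begin{equation}\label{eq:HSVZ}
\E W_1(\mu_\bX,\mu_\bY)\lesssim\sqrt{\sum_{i>k}\sigma_i(\bM)}+\sqrt{\frac{kd^{2.5}}{\e n}}+\sqrt{\frac dk}\,(\e n)^{-1/k},
\end{equation}
where $\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$ are the eigenvalues of the centered sample covariance matrix $\bM$. They asked for the optimal dependence on $d$, and for a sharp bound when $k=1$ that does not involve $\sigma_1(\bM)$. Recent algorithms based on adaptive partitions \cite{He,ZAYA} reach the exponent $1/k$ on nonlinear sets as well. In their bounds, too, a power of $d$ multiplies $(\e n)^{-1/k}$.

We show that no such factor is needed. The price of not knowing the subspace is an additive term $kd/(\e n)$. This term cannot be avoided, and it can be achieved in polynomial time.

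\paragraph{Notation}
Throughout, $\Omega=[0,1]^d$ and
\[N=\e n.\]
We assume $N\ge1$. In a subroutine, $\e$ and $N$ refer to the privacy parameter passed to it. A dataset is a matrix $\bX=[X_1,\dots,X_n]$, and $\mu_\bX$ is the empirical measure of its columns. The $j$-th coordinate of a vector $v$ is $v(j)$, and $v^S$ is its restriction to a set $S$ of coordinates. Distances, including those that define $W_1$, are in $\ell^\infty$ unless we say otherwise. A \emph{$k$-flat} is an affine subspace of dimension at most $k$. The letters $C,C_0,C_1$ and the constants in $\lesssim$ and $\asymp$ are absolute; in particular they do not depend on $k$ or $d$.

\paragraph{Organization of the paper}
Section~\ref{sec:results} states the results and Section~\ref{sec:comparison} relates them to earlier work. Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:projection} and~\ref{sec:subroutine} analyze the steps of the algorithm, and Section~\ref{sec:main} combines them. Section~\ref{sec:minimax} contains the lower bounds and the minimax rate. The private choice of $k$ is treated in Section~\ref{sec:adaptive}, and the case $k=1$ in Section~\ref{sec:line}.

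\subsection{Main results}\label{sec:results}

Let $\|v\|_{(k)}=\max_{|I|\le k}\|v^I\|_2$ be the Euclidean norm of the $k$ largest entries of $v$. We measure how far a dataset is from being $k$-dimensional by
\[
r_k(\bX)=\min_{U}\avg\|X_i-U_i\|_\infty,\qquad
\rho_k(\bX)=\min_{U}\avg\|X_i-U_i\|_{(k)},
\]
where the minima are over all $U_1,\dots,U_n$ that lie in a common $k$-flat. We have $\|v\|_\infty\le\|v\|_{(k)}\le\min\{\sqrt k\|v\|_\infty,\|v\|_2\}$. Using the flat given by PCA and the Cauchy--Schwarz inequality for the last bound, we get
\begin{equation}\label{eq:compare}
r_k(\bX)\le\rho_k(\bX)\le\min\Big\{\sqrt k\,r_k(\bX),\ \Big(\sum_{i>k}\sigma_i(\bM)\Big)^{1/2}\Big\}.
\end{equation}

Algorithm~\ref{alg:main} has four private steps.
\begin{enumerate}
\item Select a set $S$ of $2^{O(k)}\log^4N$ coordinates from which all $d$ coordinates can be predicted linearly with bounded coefficients. The error of this step depends on $d$ only through $\log d$.
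\item Find a subspace $H\subset\R^S$ of dimension $O(k)$ close to the restricted data. Errors of the form $\mathrm{poly}(|S|)/N$ are negligible, so we can afford convex relaxations with many variables.
\item Learn a linear map $\bB:H\to\R^d$ that reconstructs the records. This convex problem has $O(kd)$ variables and a bounded loss. It produces the term $kd/N$.
\item Generate synthetic data in $H$, using nets for the $\ell^\infty$ norm, and map them back by $\bB$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $2\le k\le d$ and $\e>0$. Algorithm~\ref{alg:main} is $\e$-DP and runs in time polynomial in $n$, $d$ and $\e n$, with an exponent that does not depend on $k$. For every $\bX\in\Omega^n$, its output $\bY\in\Omega^n$ satisfies
\begin{equation}\label{eq:main}
\E W_1(\mu_\bX,\mu_\bY)\lesssim\rho_k(\bX)+\frac{kd}{\e n}+(\e n)^{-1/k}.
\end{equation}
If the running time is not restricted, $\rho_k(\bX)$ can be replaced by $r_k(\bX)$.
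\end{theorem}

\begin{algorithm}
\caption{Synthetic Data near an Unknown Flat}\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} $\bX\in\Omega^n$, privacy parameter $\e$, dimension $k\ge2$.
\State {\bf (Trivial regime)} If $N<\max\{C_0^k,d\}$, output $n$ copies of $0$ and stop.
\State {\bf (Private coordinates)} Run Algorithm~\ref{alg:select} on $\bX$ with parameter $\e/4$ to get $S\subset[d]$.
\State {\bf (Private subspace)} Run Algorithm~\ref{alg:subspace} on $X_1^S,\dots,X_n^S$ with parameter $\e/4$ to get $H\subset\R^S$. Let $Z_i$ be a nearest point of $H$ to $X_i^S$, chosen by a fixed rule from $H$ and $X_i^S$.
\State {\bf (Private reconstruction)} Apply Proposition~\ref{prop:lift} with parameter $\e/4$ to get $\bB:H\to\R^d$.
\State {\bf (Synthetic data in $H$)} Run Algorithm~\ref{alg:tree} on $Z_1,\dots,Z_n$ with parameter $\e/4$ and resolution $\delta=C_1^6N^{-1/k}$ to get $Z_1',\dots,Z_n'$.
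\State {\bf Output:} $Y_i=f(\bB Z_i')$ for $i\in[n]$, where $f$ clips each coordinate to $[0,1]$.
\end{algorithmic}
\end{algorithm}

The constant $C_1$ comes from Proposition~\ref{prop:tree}, and $C_0$ is fixed in Section~\ref{sec:main}.

\paragraph{Optimality}
Define the minimax error
\[
\mathcal R(k,r)=\inf_{\cM\ \e\text{-DP}}\ \ \sup_{\bX\in\Omega^n:\ r_k(\bX)\le r}\E W_1(\mu_\bX,\mu_{\cM(\bX)}).
\]

\begin{theorem}\label{thm:minimax}
For all $2\le k\le d$, $r\in[0,1]$, $\e\in(0,1]$ and $n\ge1/\e$, with the convention $0^0=1$,
\[
\mathcal R(k,r)\asymp\min\Big\{1,\ r^{1-k/d}(\e n)^{-1/d}+\frac{kd}{\e n}+(\e n)^{-1/k}\Big\}.
\]
The lower bound also holds for $k=1$.
\end{theorem}

The case $r=0$ shows that Algorithm~\ref{alg:main} is optimal for data on a $k$-flat, in all of $k,d,\e,n$. This answers the first question of \cite{HSVZ}. If $d\ge\log_2N$, the first term in Theorem~\ref{thm:minimax} is at least $r/2$. In that range the polynomial-time bound \eqref{eq:main} loses at most a factor $\sqrt k$, and only in its first term.

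\paragraph{Improved accuracy}
Since $W_1\le1$ on $\Omega$, we may assume $kd\le N$. Each term of \eqref{eq:main} is then at most the corresponding term of \eqref{eq:HSVZ}. For the first term this is \eqref{eq:compare}. If points of a flat are perturbed by independent noise of size $\sigma$ in each coordinate, the first term drops from about $\sigma\sqrt d$ to at most $\sigma\sqrt k$. The second term is squared and then divided by $d^{1.5}$. The third term loses its factor $\sqrt{d/k}$. That factor is called optimal in \cite{HSVZ}, but the reason given there concerns the Euclidean size of a section of the cube, and it does not apply to the $\ell^\infty$ metric of \eqref{eq:HSVZ}.

In particular, as long as $kd\le N^{1-1/k}$, data on an unknown $k$-flat can be released as accurately as data in $[0,1]^k$.

\paragraph{Unknown $k$, and the case $k=1$}
One algorithm attains the minimum of \eqref{eq:main} over $k$ (Theorem~\ref{thm:adaptive}). For $k=1$ we obtain the bound $r_1(\bX)+(d+\log^{3/2}N)/N$ for all datasets (Theorem~\ref{thm:line}). It does not involve $\sigma_1(\bM)$, as asked in the second question of \cite{HSVZ}, and it is optimal when $d\geq\log^{3/2}N$.

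\paragraph{Low-dimensional representation}
Before clipping, the synthetic points lie in the private subspace $\bB H$, whose dimension is at most $4(k+1)$. The corresponding dimension in \cite{HSVZ} is $k$. The extra dimensions do not affect the exponent in \eqref{eq:main}.

\paragraph{Running time}
We count arithmetic operations on real numbers. The bound \eqref{eq:main} is trivial unless $N\ge C_0^k$, so $2^{O(k)}$ operations count as polynomial time whenever there is something to prove. The constants and the degree of the polynomial are large, and we do not claim that the algorithm is practical.

\subsection{Comparison to previous results}\label{sec:comparison}

\paragraph{Private synthetic data}
Donhauser et al.\ \cite{Don} obtained the exponent $1/(k+1)$ on unknown $k$-dimensional sets, in time exponential in $d$. The strongest earlier bounds that we know, apart from \eqref{eq:HSVZ}, are in two recent papers. He \cite[Theorem 1.1]{He} assumes covering numbers at most $Au^{-k}$ at scale $u$, with $k>2$, and proves the bound $C_kd^{3/2}(Ad\log N/N)^{1/k}$ in the Euclidean metric. (For that metric, \eqref{eq:main} is to be multiplied by $\sqrt d$.) Zare Moayedi, Asadi, Yassaee and Aminian \cite[Theorem 1]{ZAYA} work in $\ell^\infty$ under a packing-growth condition, on whose constant their bounds depend. They prove that the exponent $1/k$ is sharp and leave the dependence on $d$ open. For exactly $k$-dimensional data, the $\ell^\infty$ bounds are as follows.
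\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $k\ge2$ & $k=1$\\ \hline
\cite{HSVZ} & $\sqrt{kd^{2.5}/N}+\sqrt{d/k}\,N^{-1/k}$ & $\big(d^3\sigma_1(\bM)^{-1/2}+\sqrt d\log^2N\big)/N$\\
\cite{ZAYA} & $(d/(k-1))^{2/k}N^{-1/k}$ & $d^2\log^2N/N$\\
This paper & $kd/N+N^{-1/k}$ & $(d+\log^{3/2}N)/N$
\end{tabular}
\end{center}
The results of \cite{Don,He,ZAYA} cover nonlinear sets, which ours do not, and the algorithm of \cite{ZAYA} is much faster. On the other hand, no guarantee that assumes only $k$-dimensional covering numbers can be better than $(d/N)^{1/k}$; see Remark~\ref{rem:covering}.

Our last step is the private measure mechanism of \cite{HVZ}, run on a tree of nets. The principle that a hierarchical mechanism pays little for nearly empty cells is used in \cite{FMST,He,ZAYA}. Our lower bounds are packing arguments in the sense of \cite{HT}, and the term $N^{-1/k}$ in them is known \cite{BSV,ZAYA}.

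\paragraph{Private PCA and subspace estimation}
An additive error of order $1/N$ in the covariance matrix yields a projection error of order $N^{-1/2}$ in the gap-free analysis of \cite{HSVZ}. We avoid this loss by minimizing distances that are not squared, with the exponential mechanism for convex losses of \cite{BST}. Private subspace estimation is studied in \cite{KT,SS}. Reducing the dimension and then lifting the solution is a familiar plan in private clustering \cite{GKM}. Chen, Sridharan and Steurer \cite{CSS} make the privacy cost of convex relaxations scale with the intrinsic dimension by sampling linear sketches. Our reduction uses data-dependent coordinates, because it has to preserve the $\ell^\infty$ norm up to a constant.

\paragraph{Subset selection}
Spanning sets with bounded coefficients, found by volume arguments, appear in \cite{AK} and in non-private low-rank approximation \cite{CGKLPW,WY}; the last paper also uses John ellipsoids for this purpose. Our analysis of greedy selection by uniform convexity is in the spirit of core-set constructions \cite{BC}. Relaxing a projection matrix and rounding its spectrum follows \cite{DTV,LMTZ}. The main new ingredient is Proposition~\ref{prop:select}, a private selection with a constant approximation factor for the average $\ell^\infty$ error.

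\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
We use the following facts from \cite{DR}. Post-processing preserves privacy. Privacy parameters add under adaptive composition. If two datasets differ in $t$ records, the output probabilities of an $\e$-DP algorithm differ by a factor at most $e^{\e t}$. The \emph{sensitivity} of a function is its largest change between neighbors.

The integer Laplacian distribution $\Lap_\Z(\sigma)$ gives $z\in\Z$ a mass proportional to $e^{-|z|/\sigma}$. It has mean zero and variance at most $2\sigma^2$ (see \cite{HVZ}).

\begin{lemma}[Exponential mechanism \cite{MT,DR}]\label{lem:EM}
Suppose each of $Q$ candidates has a score of sensitivity at most $b/n$, where $b\ge1$. There is an $\e$-DP choice of a candidate whose \emph{shortfall}, the best score minus the chosen score, has expectation $\lesssim b\log(2Q)/(\e n)$.
\end{lemma}

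Some of our scores are values of convex programs. It suffices to compute them deterministically with error $1/(n+\e n)$, since this changes the sensitivity bound and the shortfall bound only by constant factors.

The next lemma is essentially in \cite{BST}. We include a proof because we need it in terms of the range of the loss. The accuracy estimate is as in \cite{KV}; for the passage from approximate sampling to pure privacy, compare \cite{LWMW}.

\begin{lemma}[Private convex minimization]\label{lem:convex}
Let $\cK\subset\R^D$ be a convex body. For each possible record $x$ let $\varphi(\cdot,x):\cK\to[0,b]$ be convex and continuous, and put $F(\theta)=\avg\varphi(\theta,X_i)$. There is an $\e$-DP algorithm with output $\widehat\theta\in\cK$ such that
\[\E F(\widehat\theta)\le\min_\cK F+CbD/N.\]
If $\cK$ lies between the Euclidean balls of radii $1/R$ and $R$ about a known point $\theta_0$, it uses $\mathrm{poly}(D,R,n,N)$ operations, membership tests and evaluations of $\varphi$.
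\end{lemma}

\begin{proof}
We may assume $N\ge2$. Let $\beta=N/(4b)$. A sample from the density $\pi\propto e^{-\beta F}$ on $\cK$ is $\e/2$-DP. To bound its error, translate so that the minimum of $F$ is $F(0)=0$. For $a\ge1$, convexity gives $aF(\theta/a)\le F(\theta)$, and so
\[\int_\cK e^{-a\beta F}\ge\int_{\cK/a}e^{-a\beta F}\ge a^{-D}\int_\cK e^{-\beta F}.\]
Differentiating at $a=1$ gives $\E_\pi F\le D/\beta$.

A log-concave density on $\cK$ whose logarithm varies by at most $N$ can be sampled within total variation distance $\eta$ at cost $\mathrm{poly}(D,R,N,\log(1/\eta))$ \cite{LV}. Let $\mathcal G$ be the grid of mesh $1/(NR\sqrt D)$ through $\theta_0$ in the cube $\theta_0+[-R,R]^D$. Given a sample $\theta$, round $(1-1/N)\theta+\theta_0/N$ to the grid. The result equals $(1-1/N)\theta+\theta'/N$ for some $\theta'\in\cK$, so it lies in $\cK$ and $F$ grows by at most $b/N$. With probability $1/N$, replace the result by a uniform point of $\mathcal G$.

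With exact sampling this procedure is $\e/2$-DP, and each grid point has probability at least $1/(N|\mathcal G|)$. Taking $\eta=\min\{1,\e\}/(8N|\mathcal G|)$ changes each of these probabilities by a factor between $e^{-\e/4}$ and $e^{\e/4}$. Hence the implemented procedure is $\e$-DP. Finally, replace a point outside $\cK$ by $\theta_0$. These modifications add at most $3b/N$ to $\E F$.
\end{proof}

\subsection{Wasserstein distance and norms}
For probability measures $\mu,\nu$ of bounded support,
\[
W_1(\mu,\nu)=\inf_\gamma\int\|x-y\|_\infty\,d\gamma(x,y)=\sup_{\mathrm{Lip}(\phi)\le1}\int\phi\,d(\mu-\nu),
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$ \cite{Villani}. Applying an $a$-Lipschitz map to both measures multiplies $W_1$ by at most $a$.

A set is \emph{$\tau$-separated} if its points are at distance at least $\tau$ from each other. By comparing volumes, a $\tau$-separated subset of a ball of radius $R$ in a normed space of dimension at most $m$ has at most
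\begin{equation}\label{eq:volume}
(1+2R/\tau)^m
\end{equation}
points. The same bound holds for a $\tau$-separated set of diameter at most $R$ in an $m$-flat.

For $\theta\in\R^n$ we write $\|\theta\|_{L^p}=(\avg|\theta(i)|^p)^{1/p}$. For $1<p\le2$, the inequality of Ball, Carlen and Lieb \cite{BCL} states that
\begin{equation}\label{eq:BCL}
\tfrac12\big(\|x+y\|_{L^p}^2+\|x-y\|_{L^p}^2\big)\ge\|x\|_{L^p}^2+(p-1)\|y\|_{L^p}^2 .
\end{equation}

\section{Private dimension reduction}\label{sec:projection}

\subsection{Private coordinate selection}
We look for a small set $S\subset[d]$ with a small prediction error
\[
\alpha(S)=\min_{\Lambda}\avg\|X_i-\Lambda X_i^S\|_\infty,
\]
where $\Lambda$ runs over the $d\times|S|$ matrices whose rows have $\ell^1$ norm at most $9$. The maximum over coordinates is inside the average, so it is not enough to control the average error of each coordinate separately. We work instead with a common envelope for the errors of several coordinates.

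Fix the parameters
\begin{equation}\label{eq:param}
\ell=\lceil\log_2(4N)\rceil,\qquad p=1+1/\ell,\qquad T=2^{k+1}(k+1)\ell,\qquad L=4\ell T^2 .
\end{equation}
Let $x_1,\dots,x_d\in[0,1]^n$ be the rows of $\bX$. Absolute values and inequalities in $\R^n$ are understood entrywise. For $S,J\subset[d]$ define
\begin{align*}
\mathcal P_S&=\Big\{\sum_{l\in S}\lambda_lx_l:\ \|\lambda\|_1\le3\Big\},\qquad \mathcal P_\emptyset=\{0\},\\
\Theta(S,J)&=\big\{\theta\in[1/N,4]^n:\ \text{for each $j\in J$ there is $y\in\mathcal P_S$ with }|x_j-y|\le\theta\big\},\\
g(S,J)&=\min\{\|\theta\|_{L^p}:\ \theta\in\Theta(S,J)\}.
\end{align*}
The set $\Theta(S,J)$ is compact and convex, contains $(4,\dots,4)$, and shrinks as $J$ grows. Computing $g$ amounts to minimizing a norm over a polytope in the variables $\theta$ and $\lambda$.

\begin{algorithm}
\caption{Private Coordinate Selection}\label{alg:select}
\begin{algorithmic}
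\State {\bf Input:} $\bX\in\Omega^n$, privacy parameter $\e$, dimension $k$. Start with $S=\emptyset$.
\For{$T$ rounds}
\State Set $J=\emptyset$.
\State {\bf (Greedy search)} Repeat $L$ times: choose $j\in[d]$ by Lemma~\ref{lem:EM}, with score $g(S,J\cup\{j\})$ and privacy parameter $\e/(TL)$, and add $j$ to $J$.
\State {\bf (Update)} Replace $S$ by $S\cup J$.
\EndFor
\State {\bf Output:} The set $S$, of size at most $TL$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:select}
Algorithm~\ref{alg:select} is $\e$-DP, and its output satisfies
\[\E\alpha(S)\lesssim r_k(\bX)+\frac{(TL)^2\log(2d)}N.\]
\end{proposition}

The proof uses two lemmas. The first says that our $L^p$ norm behaves like the $L^1$ norm but is uniformly convex.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(a)] If $\theta\in[1/N,4]^n$, then $\|\theta\|_{L^p}\le2\|\theta\|_{L^1}$.
\item[(b)] For fixed $S$ and $J$, the sensitivity of $g(S,J)$ is at most $8/n$.
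\item[(c)] If $J\subset J'$, and $\theta,\theta'$ attain $g(S,J)$ and $g(S,J')$, then
\[\|\theta'-\theta\|_{L^1}^2\le2\ell\,\big(g(S,J')^2-g(S,J)^2\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $[1/N,4]^n$, the $i$-th partial derivative of $\|\theta\|_{L^p}$ is
\[
\frac1n\Big(\frac{\theta(i)}{\|\theta\|_{L^p}}\Big)^{p-1}\le\frac{(4N)^{1/\ell}}n\le\frac2n .
\]
Euler's identity for homogeneous functions gives (a). For (b), suppose the $i$-th record changes. Take an optimal $\theta$ and raise its $i$-th entry to $4$. The new vector is feasible for the new dataset, with the same coefficients $\lambda$, and its norm has grown by at most $8/n$.

For (c), the midpoint $(\theta+\theta')/2$ lies in $\Theta(S,J)$, so its norm is at least $\|\theta\|_{L^p}$. Apply \eqref{eq:BCL} with $x=(\theta'+\theta)/2$ and $y=(\theta'-\theta)/2$, and use $\|\cdot\|_{L^1}\le\|\cdot\|_{L^p}$.
\end{proof}

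The following objects appear only in the analysis. Let $U_1,\dots,U_n$ attain $r=r_k(\bX)$, and put $e(i)=\|X_i-U_i\|_\infty$. Comparison with the center of the cube gives $r\le1/2$. By optimality, $e(i)$ is the distance from $X_i$ to the affine hull of $U_1,\dots,U_n$. This distance is a 1-Lipschitz function of $X_i$, so $e(i)\le 1+r\le2$ for all $i$. Hence the rows $u_1,\dots,u_d$ of $[U_1,\dots,U_n]$ satisfy $\|u_j\|_\infty\le3$. They span a space $\mathcal F\subset\R^n$ of dimension $s\le k+1$. Let $B_{\mathcal F}$ be the $\ell^\infty$ unit ball of $\mathcal F$, and put
\[
K_S=\conv\big(N^{-1}B_{\mathcal F}\cup\{\pm u_l:l\in S\}\big),\qquad\text{so that}\qquad N^{-1}B_{\mathcal F}\subset K_S\subset3B_{\mathcal F}.
\]
We say that $S$ \emph{spans} $j$ if $u_j\in3K_S$. Finally, let $\theta^*(i)=4e(i)+3/N$.

\begin{lemma}\label{lem:span}
\begin{enumerate}
\item[(a)] If $S$ spans $j$, then $|x_j-y|\le\theta^*$ for some $y\in\mathcal P_S$.
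\item[(b)] For every chain $S_0\subset S_1\subset\dots\subset S_T\subset[d]$, there is a $t\in[T]$ such that $S_{t-1}$ spans every element of $S_t$.
\item[(c)] Some set $J^*$ with $|J^*|\le T$ spans every $j\in[d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $u_j=\sum_{l\in S}\lambda_lu_l+v$ with $\|\lambda\|_1\le3$ and $\|v\|_\infty\le3/N$. Since $|x_l-u_l|\le e$ for every $l\in[d]$, the vector $y=\sum_{l\in S}\lambda_lx_l$ works.

For (b), we may assume $s\ge1$. Suppose $S$ does not span $j$. The set $\frac12u_j+\frac12K_S$ lies in $K_{S\cup\{j\}}$. It is disjoint from $K_S$, because $\frac12u_j+\frac12a=a'$ with $a,a'\in K_S$ would give $u_j=2a'-a\in3K_S$. Thus
\[\vol(K_{S\cup\{j\}})\ge(1+2^{-s})\vol(K_S).\]
If (b) failed, the volume would grow along the chain by a factor at least
\[(1+2^{-s})^T\ge2^{T/2^s}\ge(4N)^{k+1}.\]
This is impossible, since the total growth is at most $(3N)^s$.

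For (c), start from the empty set and add an index that is not spanned as long as one exists. By (b), this stops after fewer than $T$ additions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Privacy follows from Lemma~\ref{lem:g}(b) and composition. Let $\Gamma$ be the sum of the shortfalls of all $TL$ choices. Lemma~\ref{lem:EM} gives $\E\Gamma\lesssim(TL)^2\log(2d)/N$. Put
\[b=2\|\theta^*\|_{L^1}+\Gamma=8r+6/N+\Gamma.\]
It suffices to show that the output of every run has $\alpha\le7b$.

\smallskip\noindent\textbf{Step 1: a round with small scores.}
By Lemma~\ref{lem:span}(b), in some round every chosen index is spanned by the set $S$ with which that round began. Fix this $S$ and write $g(J)=g(S,J)$. Since $\alpha$ can only decrease as $S$ grows, it is enough to bound $\alpha(S)$. Let $\emptyset=J_0\subset\dots\subset J_L$ be the sets built in this round. By Lemma~\ref{lem:span}(a), the vector $\min\{\theta^*,4\}$ belongs to $\Theta(S,J_L)$. Lemma~\ref{lem:g}(a) then gives $g(J_L)+\Gamma\le b$.

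\smallskip\noindent\textbf{Step 2: a common envelope for $J^*$.}
For $0\le a<L$, the number $\max_jg(J_a\cup\{j\})$ equals $g(J_{a+1})$ plus the shortfall of that choice. So it is at most $b$, and
\[\sum_{a=0}^{L-1}\Big(\max_jg(J_a\cup\{j\})-g(J_a)\Big)\le g(J_L)+\Gamma\le b.\]
Fix an $a$ whose summand is at most $b/L$. Let $\theta$ attain $g(J_a)$ and let $\theta_j$ attain $g(J_a\cup\{j\})$. By Lemma~\ref{lem:g}(c), for every $j\in[d]$,
\[\|\theta_j-\theta\|_{L^1}^2\le2\ell\cdot\frac bL\cdot2b=\frac{b^2}{T^2}.\]
Therefore $\bar\theta=\theta+\sum_{l\in J^*}|\theta_l-\theta|$ satisfies $\|\bar\theta\|_{L^1}\le2b$. For each $l\in J^*$ we have $\theta_l\le\bar\theta$, so there is $y_l\in\mathcal P_S$ with $|x_l-y_l|\le\bar\theta$.

\smallskip\noindent\textbf{Step 3: all coordinates.}
Let $j\in[d]$. Since $J^*$ spans $j$, there is $\lambda$ with $\|\lambda\|_1\le3$ and $|x_j-\sum_{l\in J^*}\lambda_lx_l|\le\theta^*$. Hence
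\[\Big|x_j-\sum_{l\in J^*}\lambda_ly_l\Big|\le\theta^*+3\bar\theta.\]
The sum on the left is a combination of the rows indexed by $S$, with coefficients of $\ell^1$ norm at most $9$. The right side does not depend on $j$. It follows that $\alpha(S)\le\|\theta^*+3\bar\theta\|_{L^1}\le7b$.
\end{proof}

\subsection{Private subspace}
We now work with the restricted records $\xi_i=X_i^S\in[0,1]^q$, where $q=|S|$. We first learn weights that let us pass from $\ell^\infty$ to a Euclidean norm, and then solve a Euclidean problem. Put
\[\mathcal W=\Big\{w\in[0,1]^q:\sum_lw_l\le k+1\Big\},\qquad\bD_w=\diag(\sqrt{w_1},\dots,\sqrt{w_q}).\]
For $w\in\mathcal W$ and $v\in\R^q$,
\begin{equation}\label{eq:weights}
\|\bD_wv\|_2\le\|v\|_{(k+1)}\le\sqrt2\,\|v\|_{(k)}.
\end{equation}
Let $\cK$ be the set of pairs $(\bP,w)$ such that $w\in\mathcal W$ and $\bP=\bA\bD_w$ for some $q\times q$ matrix $\bA$ whose rows have Euclidean norm at most $1$. Such a matrix satisfies $\|\bA y\|_\infty\le\|y\|_2$. The condition on $\bP$ says that $\sum_l\bP_{jl}^2/w_l\le1$ for all $j$, where $0/0=0$. Since $(x,w)\mapsto x^2/w$ is convex, $\cK$ is compact and convex. It contains the Euclidean ball of radius $1/(4q)$ about the point $\bP=0$, $w\equiv1/(2q)$.

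\begin{algorithm}
\caption{Private Subspace}\label{alg:subspace}
\begin{algorithmic}
\State {\bf Input:} $\xi_1,\dots,\xi_n\in[0,1]^q$, privacy parameter $\e$, dimension $k$.
\State {\bf (Weights)} Apply Lemma~\ref{lem:convex} with parameter $\e/2$ to the loss $\|\xi_i-\bP\xi_i\|_\infty$ on $\cK$. Write the result as $(\bA\bD_w,w)$ and put $y_i=\bD_w\xi_i$.
\State {\bf (Relaxed projection)} Apply Lemma~\ref{lem:convex} with parameter $\e/2$ to the loss $\|y_i-\bG y_i\|_2$ on the symmetric matrices $\bG$ with $\|\bG\|_F^2\le k+1$.
\State {\bf (Rounding)} Let $H_0$ be the span of the eigenvectors of $\bG$ with eigenvalues above $1/2$.
\State {\bf Output:} The subspace $H=\bA H_0$.
\end{algorithmic}
\end{algorithm}

The next lemma is a form of the Kiefer--Wolfowitz theorem \cite{KW}.

\begin{lemma}\label{lem:KW}
For every linear subspace $V\subset\R^q$ of dimension $s\le k+1$, there is $(\bP,w)\in\cK$ with $\bP v=v$ for all $v\in V$.
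\end{lemma}

\begin{proof}
Assume $s\ge1$. Let the columns of $\bR$ be a basis of $V$, and let $a_1,\dots,a_q\in\R^s$ be its rows. Choose $w\ge0$ with $\sum_lw_l=s$ to maximize the determinant of $\Sigma=\sum_lw_la_la_l^\tp$. The partial derivatives of $\log\det\Sigma$ are $a_l^\tp\Sigma^{-1}a_l$. By optimality, they all take their maximal value on the support of $w$. That value is $1$, because $\sum_lw_la_l^\tp\Sigma^{-1}a_l=s$. From $w_la_la_l^\tp\preceq\Sigma$ we get $w_la_l^\tp\Sigma^{-1}a_l\le1$, so $w_l\le1$.

Put $\bA=\bR\Sigma^{-1}\bR^\tp\bD_w$. Then $\bA\bD_w\bR=\bR$, and the diagonal entries of $\bA\bA^\tp=\bR\Sigma^{-1}\bR^\tp$ are at most $1$.
\end{proof}

\begin{proposition}\label{prop:subspace}
Fix $S$, and write $\eta(H)=\avg\dist(\xi_i,H)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:subspace} is $\e$-DP, $\dim H\le4(k+1)$, and $\E\eta(H)\lesssim\rho_k(\bX)+kq^2/N$.
\item[(b)] There is an $\e$-DP algorithm, not necessarily efficient, with $\dim H\le k+1$ and $\E\eta(H)\lesssim r_k(\bX)+kq\log(2kN)/N$.
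\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\|\bD_w\xi\|_2\le\sqrt{k+1}$ for $\xi\in[0,1]^q$, both losses take values in $[0,2(k+1)]$. Both are convex and have at most $2q^2$ variables. So the algorithm is $\e$-DP, and each minimization has expected excess loss $O(kq^2/N)$. The bound on $\|\bG\|_F$ gives $\dim H\le\dim H_0\le4(k+1)$.

Restrict a minimizer for $\rho=\rho_k(\bX)$ to the coordinates in $S$. This gives $\xi_i=v_i+E_i$, where the $v_i$ lie in a linear subspace $V$ of dimension at most $k+1$ and $\avg\|E_i\|_{(k)}\le\rho$. For the matrix $\bP$ of Lemma~\ref{lem:KW}, \eqref{eq:weights} gives
\[\|\xi_i-\bP\xi_i\|_\infty=\|E_i-\bP E_i\|_\infty\le(1+\sqrt2)\|E_i\|_{(k)}.\]
So the first minimum is at most $(1+\sqrt2)\rho$. Whichever $w$ is released, the orthogonal projection onto $\bD_wV$ is feasible in the second problem, and its loss at $y_i$ is at most $\|\bD_wE_i\|_2$. So the second minimum is at most $\sqrt2\rho$.

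Let $\Pi$ be the orthogonal projection onto $H_0$. It commutes with $\bG$, and the eigenvalues of $\mathbf I-\bG$ on $H_0^\perp$ are at least $1/2$. Thus $\|y-\Pi y\|_2\le2\|y-\bG y\|_2$ for all $y$, and
\[
\dist(\xi_i,H)\le\|\xi_i-\bA\Pi y_i\|_\infty\le\|\xi_i-\bA\bD_w\xi_i\|_\infty+2\|y_i-\bG y_i\|_2 .
\]
Average over $i$ and take expectations.

(b) Let $h=1/((k+1)N)$. Apply Lemma~\ref{lem:EM} to the column spans of all $q\times(k+1)$ matrices with entries in $h\Z\cap[-1,1]$, with score $-\eta(H)$. The sensitivity is at most $1/n$, and the logarithm of the number of candidates is $O(kq\log(2kN))$. It remains to find a good candidate.

Some linear subspace $V$ of dimension $s\le k+1$ has $\eta(V)\le r_k(\bX)$. Multiply a basis matrix of $V$ by the inverse of an $s\times s$ submatrix of largest absolute determinant. By Cramer's rule, the new basis matrix $\bR$ has entries in $[-1,1]$, and it contains an identity submatrix. A nearest point $\bR c$ of $V$ to $\xi_i$ has norm at most $2$, so $\|c\|_\infty\le2$. Rounding the entries of $\bR$ toward zero to $h\Z$ moves this point by at most $2sh\le2/N$. After padding with zero columns, we obtain a candidate with $\eta\le r_k(\bX)+2/N$.
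\end{proof}

\subsection{Private reconstruction}
Fix $S$ and $H$, and let $Z_i$ be as in Algorithm~\ref{alg:main}. Since $0\in H$, we have $\|X_i^S-Z_i\|_\infty\le1$, and so $\|Z_i\|_\infty\le2$.

\begin{proposition}\label{prop:lift}
There is an $\e$-DP algorithm that outputs a linear map $\bB:H\to\R^d$ such that $\|\bB z\|_\infty\le9\|z\|_\infty$ for all $z\in H$ and
\[\E\avg\|X_i-\bB Z_i\|_\infty\le\alpha(S)+9\eta(H)+\frac{Cd\dim H}N.\]
Its running time is polynomial in $n$, $d$ and $N$.
\end{proposition}

\begin{proof}
Assume $H\neq\{0\}$, as otherwise $\bB=0$ works. The maps with the stated norm bound form a convex body of dimension $d\dim H$. In an orthonormal basis of $H$, this body lies between the Frobenius balls of radii $9/\sqrt q$ and $9\sqrt d$, and membership is decided by $d$ linear programs. The loss $\|X_i-\bB Z_i\|_\infty$ is convex in $\bB$, depends only on the $i$-th record, and is at most $19$. If $\Lambda$ attains $\alpha(S)$, its restriction to $H$ belongs to the body, and
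\[\|X_i-\Lambda Z_i\|_\infty\le\|X_i-\Lambda X_i^S\|_\infty+9\|X_i^S-Z_i\|_\infty .\]
Now apply Lemma~\ref{lem:convex}.
\end{proof}

\section{Synthetic data subroutine}\label{sec:subroutine}

Let $H\subset\R^q$ be a fixed subspace of dimension at most $m$, and let $Z_1,\dots,Z_n$ lie in $K=\{z\in H:\|z\|_\infty\le2\}$. We need the exponent $1/k$ although $m$ may be larger than $k$. A factor $C^m$ in the noise term will be harmless when $m=O(k)$, because only its $k$-th root enters the final error.

\subsection{A tree of nets}
Given $\delta>0$, let $h=\max\{0,\lceil\log_2(1/\delta)\rceil\}$. Put $\cN_0=\{0\}$. For $1\le t\le h$, let $\cN_t\subset K$ be a $2^{-t}$-separated set such that every point of $K$ is within $2^{1-t}$ of it.

Dadush \cite{Dadush} gives a deterministic algorithm that covers an $m$-dimensional convex body by balls of a given radius in any norm, in time $2^{O(m)}$ times the size of the smallest such cover, up to polynomial factors. Apply it to $K$ with radius $2^{-t-1}$, move each center to a nearest point of $K$, and keep a maximal $2^{-t}$-separated subset. This produces all the sets $\cN_t$ in time $\mathrm{poly}(q)(2+1/\delta)^{O(m)}$.

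We regard the $\cN_t$ as the disjoint levels of a tree. The parent of $u\in\cN_t$ is a nearest point of $\cN_{t-1}$, which is within $2^{2-t}$ of $u$. By \eqref{eq:volume}, a node has at most $9^m$ children. Attach each $Z_i$ to a nearest point of $\cN_h$, with ties broken by a fixed rule. Its ancestor at level $t$ is at distance at most
\begin{equation}\label{eq:ancestor}
2^{1-h}+\sum_{a=t+1}^h2^{2-a}\le2^{2-t}
\end{equation}
from $Z_i$. Let $n_v$ be the number of records attached to the subtree rooted at $v$.

\begin{algorithm}
\caption{Private Measure Mechanism on a Tree of Nets}\label{alg:tree}
\begin{algorithmic}
\State {\bf Input:} $Z_1,\dots,Z_n\in K$, privacy parameter $\e$, resolution $\delta$.
\State {\bf (Noisy counts)} For $1\le t\le h$ and $u\in\cN_t$, put $\widetilde n_u=(n_u+\lambda_u)_+$, with independent $\lambda_u\sim\Lap_\Z(\sigma_t)$ and $\sigma_t=8\cdot2^{(h-t)/2}/\e$.
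\State {\bf (Allocation)} Set $\widehat n_v=n$ at the root. Going down the tree, give the children $u$ of each node $v$ integers $0\le\widehat n_u\le\widetilde n_u$ with $\sum_u\widehat n_u=\min\{\widehat n_v,\sum_u\widetilde n_u\}$, filling them in a fixed order.
\State {\bf Output:} The dataset $\bZ'$ of size $n$ with $\widehat n_v-\sum_u\widehat n_u$ copies of each node $v$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and accuracy of the subroutine}
The parameter $\kappa$ below appears only in the analysis. Theorem~\ref{thm:main} needs only $\kappa=1$.

\begin{proposition}\label{prop:tree}
Algorithm~\ref{alg:tree} is $\e$-DP. There is an absolute constant $C_1\ge1$ such that, for all $2\le k\le m$ and $\kappa\ge1$,
\[\E W_1(\mu_\bZ,\mu_{\bZ'})\lesssim\delta+\frac{r_k(\bZ)}\kappa+\frac{C_1^m\kappa^{m-k}\delta^{1-k}}N.\]
\end{proposition}

\begin{proof}
Changing one record changes at most two counts on each level, each by one. Since $\sum_t2/\sigma_t\le\e$, the noisy counts are $\e$-DP, and the rest is post-processing. The accuracy bound is trivial for $\delta\ge1$, so let $\delta<1$.

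\smallskip\noindent\textbf{Step 1: reduction to deficits.}
Put $D_t=\sum_{u\in\cN_t}(n_u-\widehat n_u)_+$, so that $D_0=0$. On each level, $\sum_u\widehat n_u\le n=\sum_un_u$, which gives $\sum_u|n_u-\widehat n_u|\le2D_t$. The subtree rooted at $u$ contains exactly $\widehat n_u$ output points. Move each $Z_i$ to its node in $\cN_h$, and expand a 1-Lipschitz test function as a telescoping sum along the tree. This gives
\begin{equation}\label{eq:treeW}
W_1(\mu_\bZ,\mu_{\bZ'})\le2^{1-h}+\frac8n\sum_{t=1}^h2^{-t}D_t .
\end{equation}

\smallskip\noindent\textbf{Step 2: a recursion.}
Fix $v\in\cN_{t-1}$ and let $u$ run over its children. Since $\sum_un_u=n_v$ and $|\widetilde n_u-n_u|\le|\lambda_u|$,
\[
\sum_u(n_u-\widehat n_u)_+\le\sum_u(n_u-\widetilde n_u)_++\Big(\sum_u\widetilde n_u-\widehat n_v\Big)_+\le(n_v-\widehat n_v)_++\sum_u|\lambda_u| .
\]
The left side is also at most $n_v$. As $\E|\lambda_u|\le2\sigma_t$, we obtain
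\[\E D_t\le\E D_{t-1}+a_t,\qquad a_t=\sum_{v\in\cN_{t-1}}\min\{n_v,\ 2\cdot9^m\sigma_t\}.\]
Consequently $\sum_t2^{-t}\E D_t\le2\sum_t2^{-t}a_t$.

\smallskip\noindent\textbf{Step 3: counting nodes near the flat.}
Let $U_1,\dots,U_n\in\R^q$ attain $r_k(\bZ)$, and put $e_i=\|Z_i-U_i\|_\infty$. Fix $t$ and let $\tau=\kappa2^{-t}$. Call $v\in\cN_{t-1}$ \emph{near} if it is the ancestor of some $Z_i$ with $e_i\le\tau$. We claim that there are at most $C^m\kappa^{m-k}2^{tk}$ near nodes.

If $\tau>1$, then $2^t<\kappa$, and the claim follows from $|\cN_{t-1}|\le(3\cdot2^t)^m$. Let $\tau\le1$. The points $U_i$ with $e_i\le\tau$ form a subset of a $k$-flat of diameter at most $6$. By \eqref{eq:volume}, a maximal $\tau$-separated subset of them has at most $(13/\tau)^k$ points. By \eqref{eq:ancestor}, each near node is within $2^{3-t}+2\tau\le10\tau$ of one of these points. The nodes within $10\tau$ of a given point form a $2^{1-t}$-separated subset of $H$ of diameter at most $20\tau$, so there are at most $(21\kappa)^m$ of them. This proves the claim.

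All records below a node that is not near have $e_i>\tau$. Hence, with a larger $C$,
\[a_t\le\#\{i:e_i>\kappa2^{-t}\}+C^m\kappa^{m-k}2^{tk}\,2^{(h-t)/2}/\e .\]
For each $i$, the sum of $2^{-t}$ over those $t$ with $e_i>\kappa2^{-t}$ is at most $2e_i/\kappa$. Since $k\ge2$, we also have
\[\sum_{t=1}^h2^{t(k-1)}2^{(h-t)/2}\le4\cdot2^{h(k-1)}\le2^{k+1}\delta^{1-k}.\]
Substituting these bounds in \eqref{eq:treeW} completes the proof.
\end{proof}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:main}

Theorem~\ref{thm:main} is the union of the next two propositions. For $k\ge2$, \eqref{eq:param} gives $T\le6^k\ell$ and $TL\le4\cdot6^{3k}\ell^4$. We take $C_0=6^{36}$. Outside the trivial regime we then have $6^{9k}\le N^{1/4}$, and so
\begin{equation}\label{eq:small}
(TL)^3\le64\,N^{1/4}\ell^{12}\lesssim\sqrt N .
\end{equation}

\begin{proposition}[Privacy and running time]
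Algorithm~\ref{alg:main} is $\e$-DP, and it runs in time polynomial in $n$, $d$ and $N$.
\end{proposition}

\begin{proof}
The test for the trivial regime does not look at the data. The algorithm then computes $S$, $H$, $\bB$ and $\bZ'$ in turn. Once $S$ and $H$ are fixed, $X_i^S$ and $Z_i$ depend only on $X_i$. By Propositions~\ref{prop:select}, \ref{prop:subspace}, \ref{prop:lift} and~\ref{prop:tree}, each of the four outputs is $\e/4$-DP given the earlier ones. The dataset $\bY$ is a function of these outputs.

Algorithm~\ref{alg:select} solves $dTL$ convex programs of polynomial size, by \eqref{eq:small}. Lemma~\ref{lem:convex} is used three times, on bodies with polynomial $D$ and $R$. Each $Z_i$ is found by a linear program. Finally, $m=4(k+1)\le6k$, so the tree has size and construction time $\mathrm{poly}(d)(3N^{1/k})^{O(k)}=\mathrm{poly}(d)N^{O(1)}$.
\end{proof}

\begin{proposition}[Accuracy]
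The output of Algorithm~\ref{alg:main} satisfies \eqref{eq:main}. If $H$ is chosen by Proposition~\ref{prop:subspace}(b) instead, the algorithm remains $\e$-DP and \eqref{eq:main} holds with $r_k$ in place of $\rho_k$.
\end{proposition}

\begin{proof}
In the trivial regime the right side of \eqref{eq:main} is at least $1/C_0$, while $W_1\le1$. So assume $N\ge\max\{C_0^k,d\}$. The map $f$ is 1-Lipschitz and fixes $\Omega$, and $\bB$ is 9-Lipschitz. Hence
\[
W_1(\mu_\bX,\mu_\bY)\le\avg\|X_i-\bB Z_i\|_\infty+9\,W_1(\mu_\bZ,\mu_{\bZ'}).
\]
Condition on $S$ and $H$. Proposition~\ref{prop:lift} bounds the first term. For the second, the triangle inequality gives $r_k(\bZ)\le r_k(\bX)+\eta(H)$. Apply Proposition~\ref{prop:tree} with $m=6k$ and $\kappa=1$. The choice $\delta=C_1^6N^{-1/k}$ makes $C_1^{6k}\delta^{1-k}/N=\delta$. Removing the conditioning, we get
\[
\E W_1(\mu_\bX,\mu_\bY)\lesssim r_k(\bX)+\E\alpha(S)+\E\eta(H)+\frac{kd}N+N^{-1/k}.
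\]
Since $k\le d\le N$, each of $q$, $k$, $\log(2d)$ and $\log(2kN)$ is $O(TL)$. By \eqref{eq:small}, the additive errors in Propositions~\ref{prop:select} and~\ref{prop:subspace} are therefore $O(N^{-1/2})$, and $N^{-1/2}\le N^{-1/k}$. Thus $\E\alpha(S)\lesssim r_k(\bX)+N^{-1/k}$ and $\E\eta(H)\lesssim\rho_k(\bX)+N^{-1/k}$. With Proposition~\ref{prop:subspace}(b), the last bound holds with $r_k$, and the privacy proof is unchanged. As $r_k\le\rho_k$, both claims follow.
\end{proof}

\section{Lower bounds and the minimax rate}\label{sec:minimax}

All three terms of the lower bound come from one packing lemma.

\begin{lemma}\label{lem:packing}
Let $P\subset\Omega$ be a finite $h$-separated set that contains $0$, and let $P'=P\setminus\{0\}$. Let $b,t\ge1$ be integers with $bt\le n$ and $|P'|\ge4be^{\e t}$. For every $\e$-DP algorithm there are $v_1,\dots,v_b\in P'$ with the following property. On the dataset $\bX$ made of $t$ copies of each $v_l$ and $n-bt$ copies of $0$, the output $\bY$ satisfies
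\[\E W_1(\mu_\bX,\mu_\bY)\ge\frac{hbt}{8n}.\]
\end{lemma}

\begin{proof}
Draw $v_1,\dots,v_b$ independently and uniformly from $P'$. Let $\nu$ be the image of $\mu_\bY$ under a nearest-point map to $P$. A point that is not mapped to $x\in P$ is at distance at least $h/2$ from $x$. So $W_1(\mu_\bX,\mu_\bY)\ge\frac h2\,d_{\rm TV}(\mu_\bX,\nu)$.

Let $\mathcal L$ consist of the $2b$ points of $P'$ with the largest $\nu$-mass, with ties broken by a fixed rule. We claim that
\begin{equation}\label{eq:TV}
d_{\rm TV}(\mu_\bX,\nu)\ge\frac t{2n}\,\#\{l:v_l\notin\mathcal L\}.
\end{equation}
At least $b$ points of $\mathcal L$ lie outside the support of $\mu_\bX$. So \eqref{eq:TV} holds if every point of $\mathcal L$ has $\nu$-mass at least $t/(2n)$. Otherwise every point of $P'\setminus\mathcal L$ has $\nu$-mass below $t/(2n)$. If such a point occurs $c\ge1$ times among the $v_l$, its $\mu_\bX$-mass exceeds its $\nu$-mass by at least $ct/(2n)$, and \eqref{eq:TV} follows again.

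If the $t$ copies of $v_l$ are replaced by $0$, the resulting list is independent of $v_l$, and it contains $v_l$ with probability $2b/|P'|$. This replacement changes $t$ records, so $\PP\{v_l\in\mathcal L\}\le2be^{\e t}/|P'|\le1/2$. Taking expectations in \eqref{eq:TV} proves the bound on average over $v_1,\dots,v_b$, and hence for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Lower bound: the first and third terms.} Let $1\le k\le d$ and put
\[h=\tfrac1{23}\max\{N^{-1/k},\ r^{1-k/d}N^{-1/d}\},\qquad P=h\Z^d\cap\big([0,1]^k\times[0,r]^{d-k}\big).\]
Then $|P|\ge\max\{h^{-k},r^{d-k}h^{-d}\}\ge23N$, and every dataset in $P$ has $r_k\le r$. Take $t=\lfloor1/\e\rfloor$ and $b=\lfloor n/t\rfloor$. We have $bt\ge n/2$ and $b\le2N$, so $4be^{\e t}\le8eN\le|P|-1$. Lemma~\ref{lem:packing} gives $\mathcal R(k,r)\ge h/16$.

\smallskip\noindent\textbf{Lower bound: the second term.} If $d<10$, then $kd/N\le81N^{-1/k}$. If $n<k$, then $N^{-1/k}\ge k^{-1/k}\ge1/2$. In these two cases the bound above suffices. Otherwise take
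\[P=\{0,1\}^d,\qquad h=1,\qquad b=k,\qquad t=\min\{\lfloor d/(4\e)\rfloor,\lfloor n/k\rfloor\}\ge1.\]
Lemma~\ref{lem:packing} applies, since $2^d-1\ge4de^{d/4}$ for $d\ge10$. Its datasets have at most $k+1$ distinct points, so they lie in $k$-flats. Hence $\mathcal R(k,r)\ge kt/(8n)\gtrsim\min\{1,kd/N\}$.

\smallskip\noindent\textbf{Upper bound.} The bound $1$ is trivial. Let $\delta=C_1r^{1-k/d}N^{-1/d}$. If $r\le\delta$, use the last assertion of Theorem~\ref{thm:main}. If $r>\delta$, run Algorithm~\ref{alg:tree} on $\bX$ itself, with $H=\R^d$, and clip the output to $\Omega$. Proposition~\ref{prop:tree} with $m=d$ and $\kappa=r/\delta$ bounds the error by a constant times
\[\delta+\delta+C_1^dr^{d-k}\delta^{1-d}/N=3\delta.\qedhere\]
\end{proof}

\begin{remark}[Covering numbers do not suffice]\label{rem:covering}
Let $\e\le1$ and $10\le d\le N$. Apply Lemma~\ref{lem:packing} with $h=(d/N)^{1/k}$, $P=\{0,h\}^d$, $t=\lfloor d/(4\e)\rfloor$ and $b=\lfloor n/t\rfloor$. The datasets have diameter at most $h$ and at most $9h^{-k}$ distinct points. So they can be covered by at most $9u^{-k}$ balls of radius $u$, for every $u\in(0,1]$. Yet every $\e$-DP algorithm has error at least $(d/N)^{1/k}/16$ on one of them. The additive form of \eqref{eq:main} therefore needs more than a bound on covering numbers.
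\end{remark}

\section{Adaptive and private choice of $k$}\label{sec:adaptive}

The error $W_1(\mu_\bX,\mu_\bY)$ of a fixed candidate $\bY\in\Omega^n$ has sensitivity $1/n$ and can be computed by linear programming. This lets us choose $k$ with the random stopping method of Liu and Talwar \cite{LT}.

\begin{theorem}\label{thm:adaptive}
Let $d\ge2$. There is an $\e$-DP algorithm with polynomial expected running time such that, for every $\bX\in\Omega^n$,
\[\E W_1(\mu_\bX,\mu_\bY)\lesssim\min_{2\le k\le d}\Big(\rho_k(\bX)+\frac{kd}{\e n}+(\e n)^{-1/k}\Big).\]
\end{theorem}

\begin{proof}
A \emph{trial} draws $k$ uniformly from $\{2,\dots,d\}$ and runs Algorithm~\ref{alg:main} with parameter $\e/6$. It gives the output $\bY$ the score $s=W_1(\mu_\bX,\mu_\bY)+\zeta$, where $\zeta$ is a continuous Laplacian variable of scale $6/N$. The law $Q_\bX$ of $(\bY,s)$ is $\e/3$-DP. Run independent trials, stop after each one with probability $\gamma=1/(dN)$, and return the dataset with the smallest score. The expected number of trials is $dN$.

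We recall the privacy argument of \cite{LT}. Let $F_\bX$ be the distribution function of $s$, which is continuous. The winning pair has density
\[\sum_{j\ge1}\gamma(1-\gamma)^{j-1}j\,(1-F_\bX(s))^{j-1}=\frac{\gamma}{(\gamma+(1-\gamma)F_\bX(s))^2}\]
with respect to $Q_\bX$. Between neighbors, $Q_\bX$ and $F_\bX$ each change by a factor at most $e^{\e/3}$. So the algorithm is $\e$-DP.

Now fix $k$, and imagine the trials continued forever. The probability that we stop before the first trial that uses $k$ is at most $\gamma d=1/N$. Otherwise the error of the winner is at most the error of that trial plus $2\max|\zeta|$, the maximum being over the trials performed. The expected maximum over $j$ trials is at most $6(1+\log j)/N$. By Jensen's inequality,
\[\E\max|\zeta|\le\frac{6(1+\log(dN))}N\lesssim\frac dN+N^{-1/2}.\]
Theorem~\ref{thm:main} bounds the expected error of the first trial that uses $k$, and the claim follows.
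\end{proof}

\section{Accuracy without spectral assumptions when $k=1$}\label{sec:line}

For a line, one coordinate predicts all the others, and the problem reduces to the unit interval. Boedihardjo, Strohmer and Vershynin \cite[Corollary 9.2]{BSV} give $\e$-DP synthetic data on $[0,1]$ with expected $W_1$ error $O(\log^{3/2}N/N)$ for $N\ge2$.

\begin{theorem}\label{thm:line}
Suppose an $\e/3$-DP algorithm has expected $W_1$ error at most $R$ on every dataset in $[0,1]^n$. With one call to it and polynomial additional time, one obtains an $\e$-DP algorithm on $\Omega^n$ with
\[\E W_1(\mu_\bX,\mu_\bY)\le2r_1(\bX)+\frac{Cd}{\e n}+R.\]
In particular, for $\e n\ge6$ one can achieve
\[\E W_1(\mu_\bX,\mu_\bY)\lesssim r_1(\bX)+\frac{d+\log^{3/2}(\e n)}{\e n}.\]
\end{theorem}

\begin{proof}
For $j\in[d]$ and $(a,v)\in[-3,3]^d\times[-1,1]^d$, put
\[F_j(a,v)=\avg\|X_i-a-X_i(j)v\|_\infty .\]
Each summand is convex in $(a,v)$ and at most $5$. We take three steps, each with parameter $\e/3$. First choose $j$ by Lemma~\ref{lem:EM} with score $-\min F_j$. Next choose $(a,v)$ by applying Lemma~\ref{lem:convex} to $F_j$. Then run the given algorithm on $X_1(j),\dots,X_n(j)$. We output the image of its synthetic data under the 1-Lipschitz map $z\mapsto f(a+zv)$. The result is $\e$-DP, and its expected error is at most
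\[\min_j\min F_j+Cd/N+R.\]

Let $U_1,\dots,U_n$ attain $r_1(\bX)$. Normalize the direction $v$ of a line that contains them so that $v(j)=\|v\|_\infty=1$ for some $j$. Then $U_i=a+U_i(j)v$ for a fixed vector $a$, and so
\[\|X_i-a-X_i(j)v\|_\infty\le2\|X_i-U_i\|_\infty .\]
Since $r_1(\bX)\le1/2$, the right side is at most $1$ for some $i$, which forces $\|a\|_\infty\le3$. Thus $(a,v)$ is feasible and $\min F_j\le2r_1(\bX)$.
\end{proof}

By the lower bound in Theorem~\ref{thm:minimax}, this rate is optimal when $\e\le1$ and $d\ge\log^{3/2}N$. For data on a line and smaller $d$, it is optimal up to a factor $\log^{3/2}N$, which comes entirely from the problem on $[0,1]$.

\section{Conclusion}

For data on an unknown $k$-flat with $k\ge2$, the optimal Wasserstein error of $\e$-DP synthetic data has order $\min\{1,kd/(\e n)+(\e n)^{-1/k}\}$, and it can be attained in polynomial time. The two terms are the cost of locating the flat and the cost of describing a measure on it. Theorem~\ref{thm:minimax} extends this rate to data near a flat.

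Three questions remain. Our polynomial-time algorithm pays $\rho_k$, which can exceed $r_k$ by a factor of up to $\sqrt k$, and we do not know whether this loss is necessary for efficient algorithms. For $k=1$ and $d<\log^{3/2}(\e n)$, we have not determined the logarithmic factor. Finally, Remark~\ref{rem:covering} shows that general $k$-dimensional sets are harder than flats, and it would be interesting to find the dependence on $d$ for smooth manifolds.

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74(1):97--114, 2008.

\bibitem{BC} M. B\u{a}doiu and K. L. Clarkson. Smaller core-sets for balls. In \emph{SODA}, 2003.

\bibitem{BCL} K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

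\bibitem{BST} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem{BSV} M. Boedihardjo, T. Strohmer, and R. Vershynin. Private measures, random walks, and synthetic data. \emph{Probab. Theory Related Fields}, 189:569--611, 2024. arXiv:2204.09167.

\bibitem{CSS} H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

\bibitem{CGKLPW} F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In \emph{ICML}, 2017.

\bibitem{Dadush} D. Dadush. A deterministic polynomial space construction for $\epsilon$-nets under any norm. arXiv:1311.6671, 2013.

\bibitem{DTV} A. Deshpande, M. Tulsiani, and N. K. Vishnoi. Algorithms and hardness for subspace approximation. In \emph{SODA}, 2011.

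\bibitem{Don} K. Donhauser, J. Lokna, A. Sanyal, M. Boedihardjo, R. H\"onig, and F. Yang. Certified private data release for sparse Lipschitz functions. In \emph{AISTATS}, 2024.

\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.

\bibitem{FMST} V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566, 2024.

\bibitem{GKM} B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. In \emph{NeurIPS}, 2020.

\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{He} Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.

\bibitem{HSVZ} Y. He, T. Strohmer, R. Vershynin, and Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. arXiv:2305.17148, 2023.

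\bibitem{HVZ} Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. In \emph{COLT}, 2023.

\bibitem{KV} A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 31(2):253--266, 2006.

\bibitem{KT} M. Kapralov and K. Talwar. On differentially private low rank approximation. In \emph{SODA}, 2013.

\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{LMTZ} G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 15:363--410, 2015.

\bibitem{LWMW} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem{LT} J. Liu and K. Talwar. Private selection from private candidates. In \emph{STOC}, 2019.

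\bibitem{LV} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{SS} V. Singhal and T. Steinke. Privately learning subspaces. In \emph{NeurIPS}, 2021.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WY} D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. In \emph{STOC}, 2023.

\bibitem{ZAYA} R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.

\end{thebibliography}

\end{document}
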